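# Near-exact Nonmyopic Value of Information in Graphical Models of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that pays for its measurements must decide which ones are worth their price. We study the selection, under a budget, of the set of observations with maximum information gain in a discrete graphical model. Krause and Guestrin gave a randomized algorithm that achieves $(1-1/e)\,OPT-\delta$ and runs in polynomial time on models of bounded treewidth. For bounded treewidth and bounded hidden domains, we give a deterministic algorithm that achieves $(1-\varepsilon)\,OPT-\delta$, for arbitrary costs and arbitrary probabilities. Its running time is almost linear for every fixed $\varepsilon>0$, even when $\delta$ is quasi-polynomially small. The analysis rests on a new relative-error bound on the number of distinguishable mutual information functions. We also show that, without the bound on the domains, $1-1/e$ is optimal already at treewidth one, unless $\mathbf P=\mathbf{NP}$.

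## 1 Introduction

Observations are rarely free, and their value depends on what else is observed. Suppose that we monitor the temperature in a building with noisy, battery-powered sensors. Nearby sensors are partly redundant, and the energy budget allows us to query only some of them. We would like to find the affordable subset that tells us the most about the true temperatures.

Krause and Guestrin [13] showed that this *information gain* is submodular when the sensors are independent given the hidden variables. By combining greedy algorithms [17, 18] with sampling, they obtained a set of value at least $(1-1/e)OPT-\delta$ with high probability [13, Theorems 11 and 12]. The running time is polynomial in $1/\delta$ and in the cost of inference, and hence polynomial for bounded treewidth. They also proved that $1-1/e$ is optimal in general, but their hard instances have unbounded treewidth.

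Later work on budgeted submodular maximization has reduced the number of function evaluations. For $n$ elements, the $\mathcal O(n^5)$ evaluations of [18] have become nearly linear for the factor $1-1/e-\varepsilon$ [7], and $\mathcal O(n^2)$ for the factor $1-1/e$ [11]. Better solutions are known for special models. Krause and Guestrin [14] solve the problem exactly on chains whose variables are observed directly. There, each observation cuts the chain in two, which a noisy sensor does not do. For Gaussian models, Al-Thani and Lee [1] maximize entropy exactly in the tridiagonal case. Closest to our approach, Mahalanabis and Štefankovič [16] give an approximation scheme for squared prediction error in well-conditioned Gaussian models of bounded treewidth. Gaussian messages are matrices of fixed size. In a discrete model, a set of sensors induces a distribution over exponentially many posteriors.

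In this paper, we replace the factor $1-1/e$ by $1-\varepsilon$ for discrete models with bounded treewidth and bounded hidden domains. The result covers information gain and joint entropy, with any additive costs. It assumes no positivity, mixing or bounded noise. The algorithm is deterministic and takes time $N^{1+o(1)}$ on a model of size $N$. The constants grow quickly with the treewidth, so our contribution is theoretical.

As in [16], we pass rounded messages along a tree decomposition of logarithmic depth. We thin out lists of partial solutions in the manner of Ibarra and Kim [10]. Diminishing returns allow a relative error $\eta\approx\varepsilon/\log n$ on each level. The difficulty is the length of the lists. For bags with $D$ states, the general covering bound for concave functions [5] suggests $\exp(\eta^{-(D-1)/2})$ entries, which is superpolynomial for $D>3$. We prove that roughly $\exp(\eta^{-(1-1/D)})$ entries suffice. This exponent is below one for every $D$, so the lists have length $n^{o(1)}$.

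## 2 The value of information problem

Let $\mathcal V=\mathcal U\cup\mathcal S$ be a set of $n\ge2$ discrete random variables. The distribution of the *hidden variables* $\mathcal U$ is proportional to a product of nonnegative tables. The *sensors* $\mathcal S$ are independent given $\mathcal U$, and each sensor $X$ has a table $P(X\mid \mathrm{pa}(X))$ with $\mathrm{pa}(X)\subseteq\mathcal U$. Two variables are adjacent if they share a table.

Let $w$ be the treewidth of this graph, and let $N\ge n$ bound the total number of table entries. Let $K\ge2$ bound the domain sizes of the hidden variables. Sensor domains are unrestricted.

We are given a nonempty set $\mathcal W\subseteq\mathcal V$ of possible observations, costs $c(X)\ge0$, and a budget $L\ge0$. With $c(\mathcal A)=\sum_{X\in\mathcal A}c(X)$, we want to attain
$$OPT=\max_{\mathcal A\subseteq\mathcal W:\ c(\mathcal A)\le L}F(\mathcal A),\qquad F(\mathcal A)=I(\mathcal U;\mathcal A).\tag{2.1}$$
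This is the objective of [13, Proposition 2]. For $\mathcal A\subseteq\mathcal U$ it is the joint entropy $H(\mathcal A)$. We regard an observed hidden variable as a noiseless sensor.

Throughout, $D=K^{3w+3}$ and logarithms are natural. The letter $C$ and the $\mathcal O$-notation stand for constants that depend only on $D$. Running times count arithmetic operations, including logarithms and rounding. Remark 12 treats bit complexity.

A standard construction brings the model into a convenient form.

**Proposition 1.** *In time $\mathcal O(N)$ one can construct a full binary tree with $h=\mathcal O(\log n)$ levels, and variables $Z_v\in\{1,\dots,D\}$ on its nodes, such that:*

1. *$Z=(Z_v)$ is a Markov process on the tree, with known root distribution $p$ and known transition matrices;*
2. *the leaves correspond to the observations in $\mathcal W$, which are independent given $Z$, each with a known distribution that depends only on its own leaf;*
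3. *$F(\mathcal A)=I(Z;\mathcal A)$ for all $\mathcal A\subseteq\mathcal W$.* □

All proofs are in the Appendix. We write $\mathcal W_v$ for the observations in the subtree of $v$.

## 3 Profiles and value of information

The value of the sensors in a subtree depends on what the other sensors reveal about its root. We therefore keep track of this value for all beliefs about the root at once.

### 3.1 Messages and their profiles

A *channel* $Q$ is a finite list of vectors $f\in\mathbb R^D_{\ge0}$ that sum to the all-ones vector $\mathbf 1$. Each $f$ is the likelihood vector of one output, and zero vectors are discarded. For $\pi\in\mathbb R_{\ge0}^D$, let $|\pi|=\sum_x\pi_x$ and $m=\langle\pi,f\rangle/|\pi|$. With $\varphi(a,b)=a\log(a/b)-a+b\ge0$, define
$$E(\pi,f)=\sum_x\pi_x\varphi(f_x,m)=\sum_x\pi_xf_x\log f_x-|\pi|\,m\log m,\qquad I_Q(\pi)=\sum_{f\in Q}E(\pi,f).$$
Terms with $\pi_x=0$ are omitted, and $I_Q(0)=0$. The function $I_Q$ is homogeneous of degree one. For $|\pi|=1$, it is the mutual information between an input drawn from $\pi$ and the output.

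A *message* is a pair $M=(\alpha,Q)$ with $\alpha\in\mathbb R^D_{\ge0}$. Its *profile* is
$$g_M(\pi)=\langle\alpha,\pi\rangle+I_Q(\pi).$$
Let $\circ$ denote the entrywise product, and let $T$ be a stochastic matrix with rows $T_x$. We define two operations:
$$M\otimes M'=\big(\alpha+\alpha',\ (f\circ f')_{f\in Q,f'\in Q'}\big),\qquad TM=\big((g_M(T_x))_x,\ (Tf)_{f\in Q}\big).$$

A set $\mathcal A$ has an *exact message* $M_v(\mathcal A)$ at each node $v$. At the leaf of $X$, we take $\alpha=0$, together with the channel of $X$ if $X\in\mathcal A$ and the trivial channel $(\mathbf 1)$ otherwise. At a node with children $v_1,v_2$ and transition matrices $T_1,T_2$, we set
$$M_v(\mathcal A)=T_1M_{v_1}(\mathcal A)\otimes T_2M_{v_2}(\mathcal A).$$

**Proposition 2.** *For all messages and all $\pi,\rho\ge0$,*
$$g_{TM}(\pi)=g_M(\pi T),\qquad g_{M\otimes M'}(\pi)=g_M(\pi)+\sum_{f\in Q}g_{M'}(\pi\circ f),\tag{3.1}$$
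$$0\le g_M(\pi+\rho)-g_M(\pi)-g_M(\rho)\le2\sqrt{|\pi||\rho|}.\tag{3.2}$$
*In particular, profiles are non-decreasing in each coordinate. The profile of an exact message is at most $|\pi|\,n\log D$, and $F(\mathcal A)=g_{M_{\rm root}(\mathcal A)}(p)$.* □

### 3.2 Propagation of errors

We write $M'\succeq_{\zeta,\beta}M$ if
$$g_{M'}(\pi)\ge(1-\zeta)g_M(\pi)-\beta|\pi|\quad\text{for all }\pi\ge0 .$$
This is an approximate form of the "more capable" order of Körner and Marton [12]. When two such relations with $\zeta\in[0,1]$ are chained, their parameters add. When two subtrees are joined, however, their relative errors do not add.

**Proposition 3.** *If $M_i'\succeq_{\zeta,\beta_i}M_i$ for $i=1,2$, where $0\le\zeta\le1$, then*
$$T_1M_1'\otimes T_2M_2'\ \succeq_{\zeta,\ \beta_1+\beta_2}\ T_1M_1\otimes T_2M_2.\qquad\square$$

## 4 Approximation algorithm

Given $\varepsilon,\delta\in(0,\frac12]$, we set
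$$\eta=\frac{\varepsilon}{5h},\qquad\beta=\frac{\delta}{6n},\qquad\tau=\Big(\frac{\beta}{4nD^2}\Big)^2.$$

### 4.1 Compressing messages

Exact channels can have exponentially many outputs. We merge outputs with similar likelihood vectors, an idea used for polar codes [19] and for total variation distance [9]. We need a version with a relative error bound that holds for every input distribution.

**Lemma 4.** *A message $M$ with $q$ outputs can be compressed, in time $q\cdot(\eta^{-1}\log\tau^{-1})^{\mathcal O(1)}$, to a message $M'$ with $\mathcal O((\eta^{-1}\log\tau^{-1})^D)$ outputs such that $g_{M'}\le g_M$ and $M'\succeq_{3\eta,\beta}M$.* □

### 4.2 The budgeted case

Let $\Pi$ be the set of vectors whose largest entry is $1$ and whose entries are powers of $1/(1+\eta)$ in $[\tau/2,1]$. We say that $M'$ *covers* $M$ if
$$g_{M'}(\pi)\ge(1-\eta)g_M(\pi)-\beta\quad\text{for all }\pi\in\Pi.$$
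Algorithm 1 discards a partial solution whenever it has already kept one that covers it and costs no more. Sets are stored through pointers to their two parts.

> **Input:** the tree of Proposition 1, costs $c$, budget $L$, accuracies $\varepsilon,\delta$
>
> **Output:** a selection $\hat{\mathcal A}\subseteq\mathcal W$
>
> **foreach** node $v$, from the leaves upwards, **do**
>
> 1. If $v$ is the leaf of $X$, the candidates are $(\mathcal A,M_v(\mathcal A))$ for $\mathcal A=\emptyset$ and $\mathcal A=\{X\}$. Otherwise they are $(\mathcal A_1\cup\mathcal A_2,\ T_1M_1\otimes T_2M_2)$ for all $(\mathcal A_i,M_i)\in\mathcal L_{v_i}$, $i=1,2$.
> 2. Compress the message of every candidate by Lemma 4.
> 3. Set $\mathcal L_v:=\emptyset$. Scan the candidates by non-decreasing cost, and add each to $\mathcal L_v$ unless a message already in $\mathcal L_v$ covers its message.
>
> **return** the set $\hat{\mathcal A}$ of an entry $(\hat{\mathcal A},M)\in\mathcal L_{\rm root}$ that maximizes $g_M(p)$ subject to $c(\hat{\mathcal A})\le L$.

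**Algorithm 1:** Approximation scheme for arbitrary costs.

**Theorem 5.** *Algorithm 1 returns a set with $c(\hat{\mathcal A})\le L$ and $F(\hat{\mathcal A})\ge(1-\varepsilon)OPT-\delta$.* □

Only the last line reads $L$, so the same root list serves all budgets.

### 4.3 Hardness of approximation

The reduction in [13, Theorem 9] uses binary hidden variables and unbounded treewidth. A variant of it shows that we cannot drop the bound on $K$ either.

**Theorem 6.** *Fix $\varepsilon>0$ and let $K$ be part of the input. Unless $\mathbf P=\mathbf{NP}$, no deterministic algorithm with running time polynomial in the input length and $1/\delta$ achieves $(1-1/e+\varepsilon)OPT-\delta$, even for unit costs and treewidth one.* □

## 5 Counting profiles

It remains to bound the length of the lists. We partition the set of all channels into few classes on which $I_Q$ is nearly constant in the relative sense. The partition is used only in the analysis.

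Fix $B\ge2$. Consider inputs with $\pi_1=1$ and $\pi_j=e^{-u_j}$, where $u=(u_2,\dots,u_D)\in[0,B]^{D-1}$ and $u_1=0$. Define
$$\sigma_i(\pi,f)=\frac{\pi_if_i}{\langle\pi,f\rangle},\qquad d_x(u)=\sum_{f\in Q}\varphi(f_x,m),\qquad\text{so that}\quad I_Q(\pi)=\sum_x\pi_xd_x(u).$$

Mixtures of the posteriors $\sigma_i$ are multivariate distribution functions. In any fixed dimension, distribution functions have metric entropy about $1/\gamma$ at accuracy $\gamma$ (see Blei, Gao and Li [2] for the $L^2$ norm). We prove the version that we need directly.

**Lemma 7.** *Fix $i$ and $0<\gamma<1$. Consider all finite sums $\Psi(u)=\sum_f\omega_f\sigma_i(\pi,f)$ with weights $\omega_f\ge0$ of total $\Omega\le8e^B$. They can be partitioned into $\exp(\mathcal O(\gamma^{-1}\log^{2D-1}(B/\gamma)))$ classes such that $|\Psi-\Psi'|\le2\gamma(\Omega+e^{-2B})$ on $[0,B]^{D-1}$ whenever $\Psi'$ is in the class of $\Psi$.* □

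The key step is to express the *derivatives* of $d_x$ through such mixtures, with weights that are small compared with $I_Q$. Primed quantities refer to $Q'$.

**Lemma 8.** *For $0<\gamma<1$, the channels can be partitioned into $\exp(\mathcal O(\gamma^{-1}\log^{2D}(B/\gamma)))$ classes such that any $Q,Q'$ in the same class satisfy, for all $u$, all $x$ and all $j\ge2$,*
$$\Big|\frac{\partial(d_x-d_x')}{\partial u_j}\Big|\le\frac{C\gamma}{1+u_j}\cdot\frac{I_Q(\pi)+e^{-B}}{\pi_x}.\qquad\square$$

Rough derivatives, together with accurate values on a coarse grid, determine a function accurately. Balancing the two descriptions brings the exponent below one.

**Theorem 9.** *For $B\ge2$ and $0<\eta\le\frac12$, the channels with $D$ inputs can be partitioned into*
$$\exp\Big(\mathcal O\big(\eta^{-(1-1/D)}\log^{2D}(B/\eta)\big)\Big)$$
*classes such that any $Q,Q'$ in the same class satisfy $|I_Q(\pi)-I_{Q'}(\pi)|\le\eta\,(I_Q(\pi)+e^{-B})$ for all $\pi\in[e^{-B},1]^D$ with largest entry $1$.* □

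Together with Theorem 5, this gives our main result.

**Theorem 10.** *For all $\varepsilon,\delta\in(0,\frac12]$, Algorithm 1 deterministically computes a set $\hat{\mathcal A}$ with $c(\hat{\mathcal A})\le L$ and*
$$F(\hat{\mathcal A})\ge(1-\varepsilon)\,OPT-\delta$$
*in time*
$$N\cdot\exp\left(\mathcal O\left(\Big(\frac{\log n}{\varepsilon}\Big)^{1-1/D}\log^{2D}\frac{\log(n/\delta)}{\varepsilon}\right)\right).\qquad\square$$

**Corollary 11.** *Fix $K$ and $w$.*

1. *For every fixed $a>0$, the running time is at most $N(n/\delta)^a\exp(\mathcal O_a(\varepsilon^{-2D}))$.*
2. *The running time is $N^{1+o(1)}$ whenever $\varepsilon\ge(\log n)^{-1/D}$ and $\delta\ge\exp(-\mathrm{polylog}\,n)$.*
3. *For fixed $\varepsilon$, the purely relative guarantee $(1-\varepsilon)OPT$ is achieved in time $N^{1+o(1)}$ if $OPT\ge\exp(-\mathrm{polylog}\,n)$, and in quasi-polynomial time on every rational input.* □

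**Remark 12.** *For fixed $K,w,\varepsilon$ and rational input, Algorithm 1 can be implemented with a number of bit operations polynomial in the input length and $1/\delta$.* □

## 6 Conclusions

For bounded treewidth and bounded hidden domains, information gain can be maximized to within a factor $1-\varepsilon$ and a negligible additive error, deterministically and in almost linear time. The factor can even tend to one as the model grows. The bound on the domains cannot be removed unless $\mathbf P=\mathbf{NP}$. Like the guarantees of [13], ours contains an additive term. Whether a purely relative guarantee is possible in polynomial time when $OPT$ is exponentially small remains open.

## Appendix

*Proof of Proposition 1.* For fixed $w$, a tree decomposition of width $w$ can be found in linear time [3]. It can be converted in linear time into a rooted binary one with width at most $3w+2$, depth $\mathcal O(\log n)$ and $\mathcal O(n)$ nodes [4].

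Assign each $X\in\mathcal W$ to a bag that contains $X$ and, if $X$ is a sensor, also $\mathrm{pa}(X)$. Each bag receives at most $3w+3$ observations. Replace each node by a path of at most $3w+4$ copies of its bag. For each assigned observation, attach one further copy to this path as a leaf, keeping the tree binary. Then delete the sensors from all bags.

The result is a junction tree for $P(\mathcal U)$. Let $Z_v$ be the joint value of the bag of $v$. These variables form a Markov process on the tree, whose parameters the junction tree algorithm [15] computes in time $\mathcal O(N)$. Pad each domain to size $D$, and choose the conditional distributions for states of probability zero arbitrarily.

Finally, delete the subtrees without observations, and remove nodes with one child by multiplying transition matrices (or by moving the root down). Items 1 and 2 now hold. Item 3 follows because $Z$ is a function of $\mathcal U$, and the observations depend on $\mathcal U$ only through $Z$. □

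*Proof of Proposition 2.* By homogeneity we may normalize the inputs. All claims are instances of the chain rule [6].

Let $Z\sim\pi$, let $Z'$ be drawn from the row $T_Z$, and let $Y$ be the output of $Q$ on $Z'$. Then
$$g_{TM}(\pi)=\langle\alpha,\pi T\rangle+I(Z';Y\mid Z)+I(Z;Y)=\langle\alpha,\pi T\rangle+I(Z';Y)=g_M(\pi T).$$
The second identity in (3.1) is $I(Z;Y,Y')=I(Z;Y)+I(Z;Y'\mid Y)$ for conditionally independent outputs $Y,Y'$, together with $\sum_f\pi\circ f=\pi$.

For (3.2), let $a=|\pi|>0$ and $b=|\rho|>0$. Let a coin $R$ with odds $a:b$ decide whether the input $Z$ is drawn from $\pi/a$ or from $\rho/b$. The middle expression in (3.2) equals
$$(a+b)\big(I(Z;Y)-I(Z;Y\mid R)\big)=(a+b)\,I(R;Y).$$
This lies between $0$ and $(a+b)H(R)=a\log(1+b/a)+b\log(1+a/b)$. The latter is at most $2\sqrt{ab}$, since $\log(1+t)\le\sqrt t$.

Let $Z_{\le v}$ denote the variables in the subtree of $v$. We claim that the profile of $M_v(\mathcal A)$ at a distribution $\pi$ equals $I(Z_{\le v};\mathcal A\cap\mathcal W_v)$ when the subtree is started from $Z_v\sim\pi$. This is clear at the leaves. At any node, the channel of $M_v(\mathcal A)$ is $P(\mathcal A\cap\mathcal W_v\mid Z_v)$. The two child subtrees are independent given $Z_v$, so by induction $\alpha_x=I(Z_{\le v};\mathcal A\cap\mathcal W_v\mid Z_v=x)$. The chain rule gives the claim. This information is at most the entropy of the leaf variables, and hence at most $n\log D$. □

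*Proof of Proposition 3.* By (3.1) and $|\pi T|=|\pi|$, applying a stochastic matrix preserves $\succeq_{\zeta,\beta}$. We may therefore omit $T_1$ and $T_2$.

Write $g_1$ for $g_{M_1}(\pi)$ and $g_{12'}$ for $g_{M_1\otimes M_2'}(\pi)$, and similarly for the other combinations. Apply the hypothesis to each term of the sum in (3.1), and use $\sum_f|\pi\circ f|=|\pi|$. Doing so once for each factor gives
$$g_{12'}\ge g_{12}-\zeta(g_{12}-g_1)-\beta_2|\pi|,$$
$$g_{1'2'}\ge g_{12'}-\zeta\sum_{f\in Q_2'}g_{M_1}(\pi\circ f)-\beta_1|\pi|.$$
By (3.2), the last sum is at most $g_1$. Hence $g_{1'2'}\ge(1-\zeta)g_{12}-(\beta_1+\beta_2)|\pi|$. □

*Proof of Lemma 4.* For $f\in Q$, let $\hat f=f/|f|$, and obtain $\tilde f$ by rounding the entries of $\hat f$ down to multiples of $\tau$. Sort the entries of $\tilde f$ increasingly, breaking ties by index. Its $D$ *gaps* are the smallest entry and the differences of consecutive entries. Each gap is zero or lies in $[\tau,1]$.

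The *type* of $f$ records the sorting permutation, which gaps vanish, and $\lfloor\log_{1+\eta}t\rfloor$ for every other gap $t$. There are $\mathcal O((\eta^{-1}\log\tau^{-1})^D)$ types. We form $Q'$ by summing the vectors of each type, and keep $\alpha$. Data processing gives $I_{Q'}\le I_Q$.

Fix a type, and let $f^*$ be the average of its vectors $\tilde f$ with weights proportional to $|f|$. Each gap of $f^*$ is within a factor $1+\eta$ of the corresponding gap of each such $\tilde f$. So there is a piecewise linear map $\psi$, with $\psi(0)=0$ and slopes in $[(1+\eta)^{-1},1+\eta]$, such that $\psi(f_x^*)=\tilde f_x$ for all $x$. Since $\varphi(a,b)=\int_b^a\frac{a-t}{t}\,dt$, substitution yields
$$\varphi(\psi(a),\psi(b))=\int_b^a\frac{\psi(a)-\psi(t)}{\psi(t)}\,\psi'(t)\,dt\le(1+\eta)^3\varphi(a,b).$$
Also, $E(\pi,f)=\min_b\sum_x\pi_x\varphi(f_x,b)$. Hence $E(\pi,f^*)\ge(1-3\eta)E(\pi,\tilde f)$.

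On $[0,1]$, changing $t$ by at most $\tau$ changes $t\log t$ by at most $\tau\log(1/\tau)\le\sqrt\tau$. So changing each entry of a vector in $[0,1]^D$ by at most $\tau$ changes $E$ by at most $2\sqrt\tau|\pi|$. We use this once between $\hat f$ and $\tilde f$, and once between $f^*$ and the weighted average of the $\hat f$. As $E$ is homogeneous in $f$ and $\sum_{f\in Q}|f|=D$, we obtain
$$I_{Q'}(\pi)\ge(1-3\eta)I_Q(\pi)-4D\sqrt\tau\,|\pi|.$$
Finally, $4D\sqrt\tau\le\beta$. □

*Proof of Theorem 5.* By induction, using Lemma 4 and Proposition 3 with zero errors, every candidate $(\mathcal A,M)$ at $v$ satisfies
$$g_M\le g_{M_v(\mathcal A)}\le|\pi|\,n\log D.\tag{A.1}$$

Next, suppose that a candidate message $M'$ covers $M$. Let $\pi\ge0$ have largest entry $1$, and round its entries up to obtain $\pi^+\in\Pi$. Then $\pi\le\pi^+\le(1+\eta)\pi+\tau\mathbf 1$. By (3.2) and (A.1),
$$g_{M'}(\pi^+)\le(1+\eta)g_{M'}(\pi)+nD^2\tau+3D\sqrt\tau\le(1+\eta)g_{M'}(\pi)+\beta.$$
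By covering and monotonicity, $g_{M'}(\pi^+)\ge(1-\eta)g_M(\pi)-\beta$. Since $|\pi|\ge1$ and profiles are homogeneous, we get $M'\succeq_{2\eta,2\beta}M$. Thus Steps 2 and 3 together lose $(5\eta,3\beta)$, and they never increase the cost.

Let the subtree of $v$ have $h_v$ levels and $n_v$ nodes. We claim that for every $\mathcal A\subseteq\mathcal W_v$, some $(\mathcal A',M')\in\mathcal L_v$ satisfies
$$c(\mathcal A')\le c(\mathcal A),\qquad M'\succeq_{5\eta h_v,\ 3\beta n_v}M_v(\mathcal A).$$
At a leaf, the exact message is a candidate. At an inner node, combine the entries that the claim provides for $\mathcal A\cap\mathcal W_{v_1}$ and $\mathcal A\cap\mathcal W_{v_2}$. By Proposition 3, the resulting candidate has errors $(5\eta(h_v-1),\,3\beta(n_v-1))$. In both cases, adding the loss of Steps 2 and 3 proves the claim.

Apply the claim to an optimal set at the root, where $n_v\le2n$. Some affordable entry has $g_{M'}(p)\ge(1-\varepsilon)OPT-\delta$. The returned entry has at least this value, and by (A.1) so does $F(\hat{\mathcal A})$. □

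*Proof of Theorem 6.* Feige [8] showed that it is $\mathbf{NP}$-hard to approximate MAX-COVER within any constant factor above $1-1/e$. Take an instance with $q$ elements in which $L$ sets may be chosen. Let the single hidden variable $U$ be a uniformly random element. Each set has a sensor that reports $U$ if $U$ lies in the set, and a blank otherwise. The graph is a star.

If $\mathcal A$ covers $k$ elements, then
$$qF(\mathcal A)=qH(\mathcal A)=k\log q+(q-k)\log\frac q{q-k}\in[k\log q,\ k\log q+k].$$
Let $k^*\ge1$ be the optimal coverage, and run the supposed algorithm with $\delta=1/q$. Its coverage $k$ satisfies
$$k(1+\log q)\ge(1-1/e+\varepsilon)k^*\log q-1.$$
Thus $k\ge(1-1/e+\varepsilon/2)k^*$ once $q$ exceeds a constant. Smaller instances can be solved exactly. □

*Proof of Lemma 7.* First let $\Omega\le1$. We construct classes of diameter at most $\gamma$.

Terms with $f_i=0$ vanish, so we drop them. Put $t_k=u_k-u_i\in[-B,B]$ for $k\ne i$. With independent standard exponential variables $Y_1,\dots,Y_D$,
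$$\sigma_i=\frac1{1+\sum_{k\ne i}(f_k/f_i)e^{-t_k}}=\Pr\Big[\log\frac{Y_if_k}{Y_kf_i}\le t_k\text{ for all }k\ne i\Big].$$
So $\Psi$, as a function of $t$, is the distribution function of a measure $\mu$ of mass at most $1$ on $[-\infty,\infty)^{D-1}$. It is $\frac14$-Lipschitz in the maximum norm, because $\sum_k|\partial\sigma_i/\partial t_k|=\sigma_i(1-\sigma_i)$.

Place $2^r$ equally spaced points from $-B$ to $B$, with spacing at most $\gamma$ and $r=\mathcal O(\log(B/\gamma))$. They are the right endpoints of $2^r$ intervals that partition $[-\infty,B]$. Group these intervals into dyadic blocks, and call a product of $D-1$ blocks a *box*. Every lower orthant with its corner on the grid is a disjoint union of at most $r^{D-1}$ boxes.

Let $\gamma_0=\gamma/(2r^{D-1})$, and classify $\Psi$ by the integers $\lfloor\mu(R)/\gamma_0\rfloor$ for all boxes $R$. Two functions in one class differ by at most $\gamma/2$ on the grid, and hence by at most $\gamma$ everywhere.

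There are $(r+1)^{D-1}$ shapes of boxes. The boxes of one shape are disjoint, so their integers sum to at most $1/\gamma_0$. This leaves at most $(2^{r(D-1)}+1)^{1/\gamma_0}$ possibilities per shape. The logarithm of the number of classes is therefore $\mathcal O(r^{2D-1}/\gamma)$.

For general $\Omega$, also record the least integer power of two $\bar\Omega\ge\max(\Omega,e^{-2B})$, which takes $\mathcal O(B)$ values. Classify $\Psi/\bar\Omega$ as above. The error is at most $\gamma\bar\Omega\le2\gamma(\Omega+e^{-2B})$. □

*Proof of Lemma 8.* We have $\partial m/\partial u_j=-\pi_j(f_j-m)/|\pi|$ and $\partial\varphi(a,b)/\partial b=-(a-b)/b$. Therefore
$$\pi_x\frac{\partial d_x}{\partial u_j}=\sum_f\frac{\pi_j(f_j-m)\,\pi_x(f_x-m)}{\langle\pi,f\rangle}.$$
Let $z_k=f_k-f_1$ and $\lambda_{jk}=\mathbb 1[j=k]-\pi_j/|\pi|$. For every $j$, including $j=1$, we have $\pi_j(f_j-m)=\sum_{k\ge2}\lambda_{jk}\pi_kz_k$. Hence
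$$\pi_x\frac{\partial d_x}{\partial u_j}=\sum_{k,l\ge2}\lambda_{jk}\lambda_{xl}J_{kl},\qquad J_{kl}=\sum_f\frac{\pi_k\pi_lz_kz_l}{\langle\pi,f\rangle}.$$
The $\lambda$'s do not depend on $Q$ and have absolute value at most $1$. For $k\ne j$, moreover, $|\lambda_{jk}|\le e^{-u_j}\le1/(1+u_j)$. So it suffices to ensure, for all $k,l\ge2$, that
$$|J_{kl}-J'_{kl}|\le C\gamma\,\frac{I_Q(\pi)+e^{-B}}{1+u_k}.\tag{A.2}$$

*Decomposition.* Fix $k,l$ and $\kappa\in\{1,2,4,\dots\}$ with $\kappa\le1+B$. Consider the region $\kappa\le1+u_k<2\kappa$, and let $\theta=4e^{(\kappa-1)/4}$. In this region,
$$4\le\theta\le4\pi_k^{-1/4},\qquad\log\theta\ge(1+u_k)/8.$$
Call $f$ *heavy* if $f_k>\theta f_1$, and *light* otherwise. A light vector with $f_1=0$ has $z_k=0$ and can be ignored. Since $\sigma_1=f_1/\langle\pi,f\rangle$,
$$J_{kl}=\pi_k\sum_{f\text{ heavy}}z_k\sigma_l\;-\;\pi_k\pi_l\sum_{f\text{ heavy}}z_k\sigma_1\;+\;\pi_k\pi_l\sum_{f\text{ light}}\frac{z_kz_l}{f_1}\sigma_1.\tag{A.3}$$
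Split the last sum according to the sign of $z_kz_l$. This gives four mixtures with nonnegative weights that do not depend on $u$. The heavy weights total at most $\sum_ff_k=1$. The light weights total at most $\theta\sum_f|z_l|\le2\theta\le8e^B$. So Lemma 7 applies to all four.

*Bounding the weights.* Write $E=E(\pi,f)$. We claim that, in the region,
$$\pi_kz_k\le\frac{CE}{1+u_k}\quad(f\text{ heavy}),\qquad\frac{\pi_k\pi_l|z_kz_l|}{f_1}\le\frac{CE}{1+u_k}\quad(f\text{ light}).\tag{A.4}$$
We use $\varphi(a,b)\ge(\sqrt a-\sqrt b)^2$, which follows from $\log t\le t-1$ at $t=\sqrt{b/a}$.

Let $f$ be heavy, so that $0<z_k\le f_k$. If $m\le f_k/\sqrt\theta$, then, as $\theta\ge4$,
$$E\ge\pi_k\varphi(f_k,f_k/\sqrt\theta)=\pi_kf_k\big(\tfrac12\log\theta-1+\theta^{-1/2}\big)\ge\tfrac18\pi_kf_k\log\theta.$$
Otherwise $m>f_k/\sqrt\theta>2f_1$, and
$$E\ge\varphi(f_1,m)\ge m/12\ge f_k\pi_k^{1/8}/24.$$
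Since $\pi_k^{7/8}(1+u_k)$ is bounded, both cases give the first part of (A.4).

Now let $f$ be light. For $i\ge2$ put $\Delta_i=|\sqrt{f_i}-\sqrt{f_1}|$. Then
$$E\ge\pi_i\big(\varphi(f_1,m)+\varphi(f_i,m)\big)\ge\pi_i\Delta_i^2/2.$$
If $f_l\le\theta f_1$, then $|z_i|\le2\Delta_i\sqrt{\theta f_1}$ for $i=k,l$, so
$$\pi_k\pi_l|z_kz_l|/f_1\le4\theta\pi_k\pi_l\Delta_k\Delta_l\le8\theta\sqrt{\pi_k}\,E.$$
If $f_l>\theta f_1$, then $|z_l|\le f_l\le4\Delta_l^2$ and $|z_k|\le\theta f_1$, so the same quantity is at most $8\theta\pi_kE$. In both cases it is at most $32\pi_k^{1/4}E$. Since $\pi_k^{1/4}(1+u_k)$ is bounded, (A.4) follows.

*Classification.* Classify $Q$ by the classes of its four mixtures, for all $\mathcal O(\log B)$ triples $(k,l,\kappa)$. The number of classes is as stated. Summing (A.4) over $f$ shows that the total weight of each mixture, multiplied by its prefactor in (A.3), is at most $CI_Q(\pi)/(1+u_k)$. The prefactors are at most $1$, and $e^{-2B}\le e^{-B}/(1+u_k)$. Lemma 7 now gives (A.2). □

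*Proof of Theorem 9.* By taking a common refinement of $D$ partitions, we may assume that the largest entry is $\pi_1$. Let $\ell=\log(B/\eta)$, $s=\eta^{1/D}$ and $\gamma=\eta^{1-1/D}$.

Let $\Gamma$ consist of $B$ and the numbers $(1+s)^i-1$, $i=0,1,\dots$, that lie in $[0,B]$. Then $|\Gamma|=\mathcal O(\ell/s)$, and consecutive points $a<b$ of $\Gamma$ satisfy $b-a\le s(1+a)$.

Refine the partition of Lemma 8 by recording $\lfloor\log_{1+\eta}(1+e^Bd_x(u))\rfloor$ for all $x$ and all $u\in\Gamma^{D-1}$. Since $m\ge\pi_xf_x/|\pi|$, we have
$$0\le d_x=\sum_ff_x\log(f_x/m)\le B+\log D.$$
So each record takes $\mathcal O(B/\eta)$ values. The logarithm of the number of classes is
$$\mathcal O\big(\gamma^{-1}\ell^{2D}+(\ell/s)^{D-1}\ell\big)=\mathcal O\big(\eta^{-(1-1/D)}\ell^{2D}\big).$$

Let $Q,Q'$ share a class, and fix $u$ and $x$. Obtain $u^\circ\in\Gamma^{D-1}$ by rounding $u_x$ down (if $x\ne1$) and all other coordinates up. Along the segment from $u$ to $u^\circ$, the entry $\pi_x$ does not decrease and the other entries do not increase. By homogeneity and monotonicity of $I_Q$, the quantity
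$$\Phi=\frac{I_Q(\pi)+e^{-B}}{\pi_x}=I_Q(\pi/\pi_x)+\frac{e^{-B}}{\pi_x}$$
is therefore at most $\Phi(u)$ on the whole segment.

At $u^\circ$, the records give $|d_x-d'_x|\le\eta(d_x+e^{-B})\le\eta\Phi(u^\circ)\le\eta\Phi(u)$. At every point $\bar u$ of the segment, $|u_j-u_j^\circ|\le s(1+\bar u_j)$. Integrating the bound of Lemma 8 along the segment gives
$$|d_x(u)-d_x'(u)|\le(\eta+Cs\gamma)\,\Phi(u)=(1+C)\,\eta\,\Phi(u).$$
Multiplying by $\pi_x$ and summing over $x$ yields $|I_Q(\pi)-I_{Q'}(\pi)|\le D(1+C)\eta\,(I_Q(\pi)+e^{-B})$. It remains to replace $\eta$ by $\eta/(D(1+C))$. □

*Proof of Theorem 10.* The guarantee is Theorem 5. For the running time, let $B=\log(2/\tau)=\mathcal O(\log(n/\delta))$. Classify the compressed candidate messages $(\alpha,Q)$ by the class of $Q$ in Theorem 9 and by the integers $\lfloor\log_{1+\eta}(1+\alpha_x/\tau)\rfloor$. By (A.1), $\alpha_x\le n\log D$, so each of these integers takes $\mathcal O(B/\eta)$ values.

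Two messages $M,M'$ in the same class satisfy $\alpha_x'\ge(1-\eta)\alpha_x-\tau$ for all $x$. Hence, on $\Pi$,
$$g_{M'}\ge(1-\eta)g_M-(D+1)\tau\ge(1-\eta)g_M-\beta/2.\tag{A.5}$$
So they cover each other, and a list contains at most one of them. Every list thus has length at most
$$\Lambda=\exp\big(\mathcal O(\eta^{-(1-1/D)}\log^{2D}(B/\eta))\big).$$

Both $|\Pi|$ and the size of a compressed message are $(B/\eta)^{\mathcal O(1)}$. An inner node has at most $\Lambda^2$ candidates, and so takes time $\Lambda^3(B/\eta)^{\mathcal O(1)}$. The leaves take time $N(B/\eta)^{\mathcal O(1)}$ in total. Substituting $1/\eta=\mathcal O(\varepsilon^{-1}\log n)$ completes the proof. □

*Proof of Corollary 11.* With $t=\log(n/\delta)$, the exponent in Theorem 10 is $\mathcal O((t/\varepsilon)^{1-1/(2D)})$. By Young's inequality, this is at most $at+\mathcal O_a(\varepsilon^{-(2D-1)})$, which proves item 1. In item 2, the exponent is $\mathcal O((\log n)^{1-1/D^2}(\log\log n)^{2D})=o(\log n)$.

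For item 3, compute the largest value $F_1$ of a single affordable observation from the leaf marginals, with $F_1=0$ if there is none. Conditional independence makes $F$ subadditive, so $F_1\le OPT\le nF_1$. If $F_1=0$, return $\emptyset$. Otherwise run Algorithm 1 with $\varepsilon/2$ and $\delta=\frac12\min(1,\varepsilon F_1)$. The first claim follows from item 2.

For a rational input of bit length $b$, all marginal probabilities are rationals of length $\mathrm{poly}(b)$. If $F_1>0$, Pinsker's inequality [6] then gives $F_1\ge2^{-\mathrm{poly}(b)}$. So the exponent in Theorem 10 is polylogarithmic in $b$. □

*Proof of Remark 12.* Take $\varepsilon$ and $\delta$ to be powers of two. Every channel entry computed by the algorithm is the probability of an event in a subtree, started from a given root state. It is therefore a rational of polynomial length, and types can be computed exactly.

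Only profile values are irrational. Round each new $\alpha_x$ down to a nonnegative rational with error at most $\beta$, and evaluate profiles to within $\beta/4$. Then (A.1) still holds. By the slack in (A.5), messages of one class still pass the covering test, so the bound on the lists is unchanged. The additive loss grows by a constant factor, which we absorb by decreasing $\delta$. Item 1 of Corollary 11 completes the proof. □
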